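# Keyless Covert Entanglement Generation with Isometric Encoders: A Single-Letter Formula and All Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entanglement generation over $n$ uses of a finite-dimensional quantum channel with a pure innocent input and no shared key. The warden holds the channel's whole environment, and the relative-entropy covertness constraint is fixed. For isometric encoders and every such channel, a single-letter concave program gives the optimal number of ebits to leading order, in the limit of small error. This number is bounded, linear, or $\Theta(n^\beta\log^\kappa n)$ with rational $\beta\in[1/2,1)$ and rational $\kappa\in\{0\}\cup[1,\infty)$. Every such pair occurs. An arbitrary encoder can do better only by leaving its discarded system entangled with the warden.

For qubit inputs, we show that the capacity formula of Kimelfeld, Bash and Pereg is not an upper bound. Under its hypotheses, it can be finite when a linear number of ebits is achievable, and zero when the capacity is positive. We correct it for isometric encoders. We also find the exact constant in the $\sqrt n\log n$ regime that they left open, for qubit inputs and arbitrary encoders, provided the signal cannot be completely masked.

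## I. Introduction

Covert communication aims to hide the existence of a transmission from a warden. The usual price is a square root law: $n$ channel uses carry $\Theta(\sqrt n)$ bits [2]–[4]. Special classical-quantum channels carry $\Theta(\sqrt n\log n)$ or $\Theta(n)$ bits [5], [6], and positive rates for classical messages over quantum channels are studied in [7].

Anderson et al. [8], [9] obtained square root laws for quantum information using a secret key. Kimelfeld, Bash and Pereg [1] removed the key, building on Devetak's construction [10]. Let $\sigma_x$ and $\omega_x$ be the outputs of the receiver, Bob, and the warden, Willie, for the qubit input $|x\rangle$, where $|0\rangle$ is innocent. Assuming $\operatorname{supp}\sigma_1\subseteq\operatorname{supp}\sigma_0$, $\operatorname{supp}\omega_1\subseteq\operatorname{supp}\omega_0$ and $\omega_1\ne\omega_0$, they state that the covert entanglement-generation capacity is

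$$
\frac{[\Delta]_+}{\sqrt{\frac12\chi^2(\omega_1\|\omega_0)}},\qquad \Delta=D(\sigma_1\|\sigma_0)-D(\omega_1\|\omega_0). \tag{1}
$$

They point out that their encoder is an isometry, so Alice has no discarded system to hide from Willie. They expect a $\sqrt n\log n$ law when Bob's support condition fails.

We ask how far (1) can be improved. The converse in [1] compares entanglement generation with secret communication by deterministic codewords over $\{|0\rangle,|1\rangle\}$. A quantum encoder need not have this form, and it can beat (1) in two ways. Coherence between $|0\rangle$ and $|1\rangle$ can cancel part of Willie's signal at no first-order cost to Bob. Alice can also entangle a discarded system with Willie.

For isometric encoders, in any dimension and with no support conditions, we show that the optimal entanglement is, to leading order,

$$
G_n=n\max_{\rho:\ D(\omega_\rho\|\omega_0)\le\delta/n}\big[H(\sigma_\rho)+\operatorname{Tr}\omega_\rho\log\omega_0\big]. \tag{2}
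$$

Here $\sigma_\rho,\omega_\rho$ are the outputs of one channel use, and $\delta$ is the covertness constraint. Without covertness, the coherent information may have to be regularized over arbitrarily many uses [11].

We then determine all possible orders of growth of (2). For instance, $\sqrt n\log^2n$ and $n^{3/4}\log^{7/3}n$ occur, while $\sqrt{n\log n}$ does not. To our knowledge, logarithmic powers above one are new for memoryless finite-dimensional covert channels. They come from the minus sign in $\Delta$: an input that hides the signal may also reduce the entanglement. We further show that non-isometric encoders can be strictly better. Without covertness they give no gain in capacity [12].

Several ingredients have precedents. Tahmasbi and Bloch [13] identified the role of directions tangent to the innocent state in covert sensing. Differences of relative entropies describe quantum capacity per unit cost [14]. Our entropy estimate resembles Casini's proof of the Bekenstein bound [15]. Fractional exponents are familiar from error bounds for semidefinite programs [16]. A gain from stochastic encoding of covert classical messages is noted in [7].

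Section II gives the definitions, and Section III states the results. Sections IV–VII contain the proofs. Section VIII concludes.

## II. Basic Definitions

Logarithms are natural, fidelity is squared, and $I(X\rangle Y)=H(Y)-H(XY)$. We write $Q(\cdot)$ for the ordinary quantum capacity and $f\asymp g$ for $f=\Theta(g)$. Implied constants may depend on the channel and on fixed parameters. Standard facts of quantum information theory are taken from [17].

### A. Channel Model

The channel is an isometry $V:\mathcal H_A\to\mathcal H_B\otimes\mathcal H_W$ between finite-dimensional spaces. Its marginals are $\sigma_\rho=\mathcal N(\rho)$ and $\omega_\rho=\mathcal N^c(\rho)$. The innocent input $|0\rangle$ gives $\sigma_0$ and $\omega_0$.

### B. Coding Definitions

We use the model of [1]. Alice applies an encoding channel to half of a maximally entangled state $\Phi_{RM}$ of Schmidt rank $T$, and sends the result through $V^{\otimes n}$. Bob decodes $B^n$. In a $(T,n,\varepsilon,\delta)$ code, the decoded state has fidelity at least $1-\varepsilon$ with $\Phi$, and Willie's state satisfies $D(\tau_{W^n}\|\omega_0^{\otimes n})\le\delta$.

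Let $E$ be the environment of the encoding channel. The code is *isometric* if $E$ is trivial. Let $T^*(n,\varepsilon,\delta)$ and $T^{\rm iso}(n,\varepsilon,\delta)$ be the largest $T$ over all codes and over isometric codes.

The capacity $C_{\rm EG}$ is the supremum of all $r$ such that $\log T^*\ge r\sqrt{n\delta}$ for every $\varepsilon,\delta>0$ and all large $n$. Define $C^{\rm iso}_{\rm EG}$ likewise. Throughout, $\delta>0$ and $\varepsilon\in(0,1/2)$ are fixed.

A finite divergence forces every input marginal to be supported on $\{\phi:V\phi\in\mathcal H_B\otimes\operatorname{supp}\omega_0\}$. Restricting to this subspace changes neither the codes nor (2). We therefore assume $\omega_0>0$ without loss of generality.

### C. Information Measures

As in [1], $\chi^2(\omega\|\omega_0)$ is the Hessian of $D(\cdot\|\omega_0)$ at $\omega_0$, evaluated on $\omega-\omega_0$. It is a positive definite quadratic form, so it is defined for Hermitian $\omega$ of unit trace. For states,

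$$
D(\omega\|\omega_0)\asymp\|\omega-\omega_0\|_2^2,\qquad D(\omega\|\omega_0)=\big(\tfrac12+o(1)\big)\chi^2(\omega\|\omega_0)\ \text{ as }\omega\to\omega_0. \tag{3}
$$

Let $I_c(\rho)=H(\sigma_\rho)-H(\omega_\rho)$. The objective in (2) is

$$
J(\rho)=H(\sigma_\rho)+\operatorname{Tr}\omega_\rho\log\omega_0=I_c(\rho)-D(\omega_\rho\|\omega_0).
$$

It is concave and vanishes at $|0\rangle\langle0|$. Hence the *dilution* $\rho^{[\lambda]}=(1-\lambda)|0\rangle\langle0|+\lambda\rho$ satisfies $J(\rho^{[\lambda]})\ge\lambda J(\rho)$.

Let $\Pi$ project onto $\operatorname{supp}\sigma_0$, and set $\log\sigma_0=0$ off this support. Define

$$
\hat K=\mathbb 1\otimes\log\omega_0-\log\sigma_0\otimes\mathbb 1,\qquad K=V^\dagger\hat KV,\qquad q(\rho)=\operatorname{Tr}(\mathbb 1-\Pi)\sigma_\rho .
$$

The Schmidt decomposition of $V|0\rangle$ gives $\hat KV|0\rangle=0$, so $K|0\rangle=0$. If $q(\rho)=0$, then

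$$
J(\rho)=\operatorname{Tr}K\rho-D(\sigma_\rho\|\sigma_0). \tag{4}
$$

## III. Covert Entanglement Generation

### A. Coding Theorem

**Theorem 1.** For every channel, the following hold.

(a) $\log T^{\rm iso}(n,\varepsilon,\delta)\ge(1-o(1))G_n$.

(b) Every $(T,n,\varepsilon,\delta)$ code satisfies

$$
(1-2\varepsilon)\log T\le G_n+I(E\rangle W^n)+\delta+\log2. \tag{5}
$$

The proof is given in Section IV.

*Remark 1.* We have $I(E\rangle W^n)\le\min\{H(E),\,nQ(\mathcal N^c)\}$. Thus, as $\varepsilon\to0$, the two parts match for isometric encoders. They match for all encoders when $Q(\mathcal N^c)=0$, for example when $\mathcal N$ is degradable. In general, (5) lower-bounds the entanglement that a better encoder must share with the warden.

### B. Scaling Laws

**Theorem 2.** (a) For every channel, either $G_n=0$ for all $n$, or $G_n\asymp n$, or

$$
G_n\asymp n^\beta\log^\kappa n,\qquad \beta\in\mathbb Q\cap[\tfrac12,1),\quad \kappa\in\{0\}\cup\big(\mathbb Q\cap[1,\infty)\big). \tag{6}
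$$

(b) Every pair $(\beta,\kappa)$ in (6) occurs. If $\kappa\in\{0,1\}$, it occurs for a channel with $Q(\mathcal N^c)=0$.

The proof is given in Section V. By Theorem 1, $T^{\rm iso}$ is bounded when $G_n=0$, and $\log T^{\rm iso}\asymp G_n$ otherwise. The laws with $\kappa\in\{0,1\}$ also occur for $\log T^*$.

### C. Qubit Inputs

Let $\dim\mathcal H_A=2$ and $\operatorname{supp}\omega_1\subseteq\operatorname{supp}\omega_0$. Put $\omega_{xy}=\mathcal N^c(|x\rangle\langle y|)$, $q_1=\operatorname{Tr}(\mathbb 1-\Pi)\sigma_1$, and

$$
\chi_*^2=\min_{z\in\mathbb C}\chi^2(\omega_1+z\omega_{01}+\bar z\omega_{10}\,\|\,\omega_0).
$$

**Theorem 3.** Under these assumptions, the following hold.

(a) If $q_1=0$ and $\chi_*>0$, then

$$
C^{\rm iso}_{\rm EG}=\frac{[\Delta]_+}{\sqrt{\frac12\chi_*^2}}\le C_{\rm EG}<\infty .
$$

The two capacities are equal when $Q(\mathcal N^c)=0$.

(b) If $q_1>0$ and $\chi_*>0$, then

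$$
\frac{q_1}{\sqrt{2\chi_*^2}}-o(1)\le\frac{\log T^{\rm iso}}{\sqrt{n\delta}\log n}\le\frac{\log T^*}{\sqrt{n\delta}\log n}\le\frac{q_1}{(1-2\varepsilon)\sqrt{2\chi_*^2}}+o(1).
$$

(c) If $\chi_*=0$, and either $q_1>0$ or $\Delta>0$, then $\log T^{\rm iso}\asymp n$.

The proof is given in Section VI.

*Remark 2.* In the excitation-channel example of [1], $\omega_0$ and $\omega_1$ are diagonal and $\omega_{01}$ is off-diagonal, so $z=0$ is optimal. The channel is degradable whenever (1) is positive. Theorem 3(a) therefore confirms the value given for that example.

### D. Examples

*1) Dephasing channel.* Let $V|{\uparrow}\rangle=|{\uparrow}\rangle|e_\uparrow\rangle$ and $V|{\downarrow}\rangle=|{\downarrow}\rangle|e_\downarrow\rangle$, with $0<\langle e_\uparrow|e_\downarrow\rangle<1$. Take $|0\rangle=\sqrt p\,|{\uparrow}\rangle+\sqrt{1-p}\,|{\downarrow}\rangle$ with $0<p<1/2$.

Both innocent outputs have full rank and $\omega_1\neq\omega_0$, so the hypotheses of (1) hold. However, $\rho=p|{\uparrow}\rangle\langle{\uparrow}|+(1-p)|{\downarrow}\rangle\langle{\downarrow}|$ has $\omega_\rho=\omega_0$ and $J(\rho)=H(\rho)-H(\sigma_0)>0$. A linear number of ebits is achievable, although (1) is finite.

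*2) Splitting a pair.* Let the input be two qubits, one delivered to Bob and one to Willie, and let the innocent state be an EPR pair. Then $J(\rho)=H(\sigma_\rho)-\log2\le0$, so $T^{\rm iso}$ is bounded.

A general encoder can send Willie maximally mixed qubits and send Bob $n$ ebits, with $\varepsilon=\delta=0$. Here $I(E\rangle W^n)=\log T$, so this term in (5) is sharp.

*3) A qubit channel with $\Delta=0$.* Discarding also helps under the hypotheses of (1).

**Proposition 4.** Let

$$
V|0\rangle=\frac{|0,0\rangle+2|1,1\rangle+4|2,2\rangle}{\sqrt{21}},\qquad V|1\rangle=\frac{\sqrt2\,|2,1\rangle+|0,2\rangle}{\sqrt3}.
$$

The hypotheses of (1) hold, its value is zero, and $T^{\rm iso}$ is bounded. Nevertheless, $C_{\rm EG}>0$.

The proof is given in Section VII.

## IV. Proof of Theorem 1 (Coding Theorem)

### A. Analytic Tools

For an input $\rho$, let $Z$ be the outcome of measuring $\mathbb 1\otimes\log\omega_\rho-\log\sigma_\rho\otimes\mathbb 1$ on $V\rho V^\dagger$. Then $\mathbb EZ=I_c(\rho)$ and $\mathbb Ee^{|Z|}\le d_B+d_W$. Thus $m_2(\rho)=\mathbb E[Z^2e^{|Z|/4}]$ is bounded uniformly in $\rho$, and

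$$
\log\mathbb Ee^{-sZ}\le-sI_c(\rho)+\tfrac12s^2m_2(\rho),\qquad 0<s\le\tfrac14. \tag{7}
$$

The next lemma is a decoupling bound. Its use of the operator Jensen inequality follows Berta, Cheng and Yao [18].

**Lemma 5.** Let $T\le d_A^n$, $0<s\le1$, and $\xi=s^{-1}[(n+1)^{d_W}T]^s(\mathbb Ee^{-sZ})^n$. There is a random isometric code of dimension $T$ with expected infidelity at most $4\xi$, such that

$$
\mathbb E\|\tau_{W^n}-\omega_\rho^{\otimes n}\|_1\le4\sqrt\xi,\qquad\|\mathbb E\tau_{A^n}-\rho^{\otimes n}\|_1\le2\sqrt\xi .
$$

*Proof.* Purify $\rho^{\otimes n}$ by $|\psi\rangle_{SA^n}$. Let $X$ be the resulting state of $SW^n$, and let $\Omega=\mathbb 1_S\otimes\omega_\rho^{\otimes n}$, restricted to its support. Let $\Gamma:\mathcal H_S\to\mathcal H_R$ have independent centered complex Gaussian entries of variance $1/T$. Wick's formula gives

$$
\mathbb E\,\Gamma^\dagger\Gamma=\mathbb 1,\qquad\mathbb E\,\Gamma^\dagger\Gamma X\Gamma^\dagger\Gamma=X+\Omega/T .
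$$

Put $Y=\Gamma X\Gamma^\dagger$ and $p=\operatorname{Tr}Y$. Apply the operator Jensen inequality to $\log(Y+\eta\mathbb 1)$ and let $\eta\downarrow0$. This gives

$$
\mathbb E\operatorname{Tr}Y\log Y\le\operatorname{Tr}X\log(X+\Omega/T).
$$

Also $\mathbb Ep=1$, so $\mathbb E\,p\log p\ge0$.

Now reweight the law of $\Gamma$ by $p$, and set $\phi=\Gamma\psi/\sqrt p$. Under this law $\mathbb E\phi_{A^n}=\rho^{\otimes n}$, and the divergence $d=D(\phi_{RW^n}\|\mathbb 1_R/T\otimes\omega_\rho^{\otimes n})$ satisfies

$$
\mathbb Ed\le\operatorname{Tr}X\big[\log(X+\Omega/T)-\log(\Omega/T)\big].
$$

Let $\tilde X$ be the pinching of $X$ with respect to $\Omega$, so $X\le\nu\tilde X$ with $\nu=(n+1)^{d_W}$. Use operator monotonicity of $\log$, then $\log(1+x)\le x^s/s$, then operator convexity of $x^{1+s}$:

$$
\mathbb Ed\le\operatorname{Tr}\tilde X\log(\mathbb 1+\nu T\tilde X\Omega^{-1})\le s^{-1}(\nu T)^s\operatorname{Tr}X^{1+s}\Omega^{-s}=\xi .
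$$

The equality holds because $X^s$ and $(\sigma_\rho^{\otimes n})^s$ act identically on $V^{\otimes n}\psi$.

Since $F\ge e^{-D}$, the two states defining $d$ are within purified distance $\sqrt d$. Uhlmann's theorem gives a decoder that takes the output of $\phi$ to within $\sqrt d$ of $\Phi$. Applied to the marginal on $R$, it also gives a maximally entangled vector on $RA^n$ within $\sqrt d$ of $\phi$. This vector defines the isometric encoder. The triangle inequality and concavity of the square root finish the proof. ∎

We also use the following continuity property. If two states of $W^n$ are within $O(n^{-2})$ in trace norm, their divergences from $\omega_0^{\otimes n}$ differ by $o(1)$. This follows from Fannes' inequality and $\|\log\omega_0^{\otimes n}\|_\infty=O(n)$.

### B. Achievability Proof

Assume $G_n>0$ and fix $\eta\in(0,1)$. We will choose $\rho_n$ with

$$
nD(\omega_{\rho_n}\|\omega_0)\le(1-\eta)\delta+o(1),\qquad nJ(\rho_n)\ge(1-\eta)G_n . \tag{8}
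$$

Take $T=\lfloor e^{(1-\eta)nJ(\rho_n)}\rfloor$. Since $J\le I_c\le\log d_A$, Lemma 5 applies. For $1/n\le s\le1/4$, (7) gives

$$
\log\xi\le-s\eta nJ(\rho_n)+\tfrac12s^2n\,m_2(\rho_n)+O(\log n). \tag{9}
$$

Section V concerns only the optimization (2) and does not use Theorem 1. It shows that one of two cases holds.

*1) $G_n=\Omega(\sqrt n\log n)$.* Let $\rho_n$ be a maximizer of (2), diluted by $1-\eta$. Then (8) holds. With $s=\sqrt{(\log n)/n}$, (9) gives $\log\xi\le-\Omega(\log^{3/2}n)$.

*2) $G_n\asymp\sqrt n$ and $q\equiv0$.* Let $C$ be the supremum of $J(\rho)/\sqrt{\chi^2(\omega_\rho\|\omega_0)/2}$ over states with $J(\rho)>0$. The denominators are nonzero because $G_n$ is sublinear. For a fixed such $\rho$, set

$$
\rho_n=\rho^{[\lambda]},\qquad\lambda^2=\frac{2(1-\eta)\delta}{n\chi^2(\omega_\rho\|\omega_0)} .
$$

This meets the first condition in (8) and has $nJ(\rho_n)\ge n\lambda J(\rho)$. As $G_n=O(\sqrt n)$, it follows that $C<\infty$. By (3), $G_n\le(1+o(1))C\sqrt{n\delta}$. Hence a fixed $\rho$ close enough to the supremum also meets the second condition.

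Because $q\equiv0$, the observable defining $Z$ is $\hat K+O(\lambda)$. Since $\hat KV|0\rangle=0$, we have $m_2(\rho_n)=O(\lambda)$. With $s=n^{-1/4}$, (9) gives $\log\xi\le-\Omega(n^{1/4})$.

In both cases $\xi$ decays faster than any power of $n$. Markov's inequality and continuity give a deterministic $(T,n,\varepsilon,\delta)$ isometric code for large $n$. Let $\eta\to0$.

### C. Converse Proof

Data processing, twirling to an isotropic state, and convexity of coherent information give

$$
(1-2\varepsilon)\log T-\log2\le I(R\rangle B^n)=H(B^n)-H(W^n)+I(E\rangle W^n).
$$

The equality holds because the state of $REB^nW^n$ is pure.

Let $\bar\rho$ be the average of the $n$ input marginals. Subadditivity and concavity of entropy give

$$
H(B^n)\le nH(\sigma_{\bar\rho}),\qquad nD(\omega_{\bar\rho}\|\omega_0)\le D(\tau_{W^n}\|\omega_0^{\otimes n})\le\delta .
$$

Covertness also controls the negative term:

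$$
-H(W^n)=D(\tau_{W^n}\|\omega_0^{\otimes n})+n\operatorname{Tr}\omega_{\bar\rho}\log\omega_0 .
$$

Hence $H(B^n)-H(W^n)\le nJ(\bar\rho)+\delta\le G_n+\delta$. ∎

## V. Proof of Theorem 2 (Scaling Laws)

### A. Analytic Tools

Let $g(t)=\max\{J(\rho):\|\omega_\rho-\omega_0\|_2\le t\}$. This function is continuous, concave, nonnegative and nondecreasing. By (3),

$$
G_n\asymp n\,g(n^{-1/2}). \tag{10}
$$

We compare $J$ with a polynomial in which the logarithm is a separate parameter:

$$
J_L(\rho)=\operatorname{Tr}K\rho+Lq(\rho)-\|\sigma_\rho-\sigma_0\|_2^2,\qquad h(t,L)=\max_{\|\omega_\rho-\omega_0\|_2\le t}J_L(\rho).
$$

**Lemma 6.** Let $m$ be the least nonzero eigenvalue of $\sigma_0$, and let $\lambda=m/4$. For all $\rho$ and $L\ge0$:

(i) $J(\rho)\le\operatorname{Tr}K\rho+Lq(\rho)-\frac14\|\sigma_\rho-\sigma_0\|_2^2+O(e^{-L})=4J_L(\rho^{[1/4]})+O(e^{-L})$.

(ii) If $q(\rho)\le e^{-2L}$, then $J(\rho^{[\lambda]})\ge\lambda J_L(\rho)$.

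*Proof.* Write $\sigma=\sigma_\rho$ and $q=q(\rho)$.

(i) Let $\tilde\sigma$ be the normalization of $\sigma_0+e^{-L}(\mathbb 1-\Pi)$. Then

$$
H(\sigma)=-\operatorname{Tr}\sigma\log\sigma_0+Lq-D(\sigma\|\tilde\sigma)+O(e^{-L}).
$$

Pinsker's inequality gives $D(\sigma\|\tilde\sigma)\ge\frac14\|\sigma-\sigma_0\|_2^2-O(e^{-2L})$.

(ii) Extend $H(X)=-\operatorname{Tr}X\log X$ to positive operators. Let $\theta=(1-\lambda)\sigma_0+\lambda\sigma$, with diagonal blocks $\theta_1$ on $\Pi$ and $\theta_2$ on $\mathbb 1-\Pi$. Then $\operatorname{Tr}\theta_2=\lambda q$, so $H(\theta_2)\ge2L\lambda q$.

We have $\theta=\frac12(\theta_1\oplus\theta_2)+\frac12\theta'$, where

$$
\theta'=\lambda(\mathbb 1+\Pi)\sigma(\mathbb 1+\Pi)+(1-\lambda)\sigma_0-3\lambda\Pi\sigma\Pi .
$$

This is a state, since $(1-\lambda)m\ge3\lambda$, and it has the same diagonal blocks as $\theta$. A projective measurement does not increase the average entropy of the conditional states. So, with $r=1-\lambda q$,

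$$
H(\theta')\ge rH(\theta_1/r)\ge H(\theta_1)-\lambda q .
$$

Concavity now gives $H(\theta)\ge H(\theta_1)+L\lambda q-\lambda q/2$. Finally, $\log x\le x-1$ implies

$$
-H(\theta_1)-\operatorname{Tr}\theta\log\sigma_0\le\operatorname{Tr}\theta_1^2\sigma_0^{-1}-\operatorname{Tr}\theta_1\le\frac{\lambda^2}{m}\|\sigma-\sigma_0\|_2^2-\lambda q .
$$

Combine these bounds and use $\operatorname{Tr}K\rho^{[\lambda]}=\lambda\operatorname{Tr}K\rho$. ∎

Write $\ell=\log(1/t)$. Suppose there is $c>0$ such that, for small $t$, all states feasible for $g(t)$ satisfy $q\le t^{2c}$. Then Lemma 6 gives

$$
\lambda h(t,c\ell)\le g(t)\le4h(t,2\ell)+O(t^2). \tag{11}
$$

We use three facts of real algebraic geometry [19, Ch. 2].

- The maximum of a polynomial over a semialgebraic family of nonempty compact sets is a semialgebraic function of the parameters.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
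- (Łojasiewicz) If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_1=0$ implies $f_2=0$, then $|f_2|\le C|f_1|^{c}$ for some $C,c>0$.

We also use Hurwitz's theorem [20]. If nonnegative integers $a_r$ sum to $2k$, then $\sum_r\frac{a_r}{2k}x_r^{2k}-\prod_rx_r^{a_r}$ is a sum of squares of real forms of degree $k$.

### B. Converse Proof: Only These Laws Occur

If $q(\rho)>0$, apply Lemma 6(ii) to $\rho^{[\mu]}$ with $L=\frac12\log(1/\mu)$. As $\mu\to0$,

$$
J(\rho^{[\lambda\mu]})=\Omega\big(\mu\log(1/\mu)\big). \tag{12}
$$

In particular, $G_n=\Omega(\sqrt n\log n)$ unless $q\equiv0$.

If $g\equiv0$, then $G_n=0$. If $g(0)>0$, then $G_n\asymp n$. Otherwise $g(0)=0$, and $g(t)=\Omega(t)$ by concavity. In this case (12) shows that $\omega_\rho=\omega_0$ implies $q(\rho)=0$. The Łojasiewicz inequality therefore gives (11), in which $O(t^2)$ is negligible.

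The function $h$ is semialgebraic. It is concave in $t$, and it is convex, nondecreasing and 1-Lipschitz in $L$. Hence it is continuous on the connected set

$$
\mathcal R=\{(t,L):0<t<t_0,\ \sqrt\ell\le L\le\ell^2\}.
$$

For small $t_0$, it is also positive there. If $q\equiv0$, this follows from (11), since $h$ does not depend on $L$. Otherwise it follows by diluting a state with $q>0$.

Take a nontrivial polynomial identity $\sum_jP_j(t,L)h^j=0$. On $\mathcal R$, every $t^aL^b$ with $(a,b)\ne(0,0)$ tends uniformly to $0$ or to $\infty$ as $t\to0$. Thus each nonzero $|P_j|$ is comparable to one monomial.

At every point, the two largest terms $|P_j|h^j$ are within a fixed factor of each other. So $h$ is within a fixed factor of $t^aL^\kappa$, for some $(a,\kappa)$ in a fixed finite subset of $\mathbb Q^2$. For small $t_0$, distinct pairs define disjoint closed subsets of $\mathcal R$. By connectedness, one pair works throughout.

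Monotonicity in $L$ gives $\kappa\ge0$. Convexity in $L$ gives

$$
h(t,\ell)\le h(t,\sqrt\ell)+h(t,\ell^2)/\ell,
$$

so $\ell^\kappa=O(\ell^{\kappa/2}+\ell^{2\kappa-1})$. This excludes $0<\kappa<1$.

By (11), $g(t)\asymp t^a\ell^\kappa$. Since $g(t)\to0$ and $g(t)=\Omega(t)$, we have $0<a\le1$. Now (10) gives (6) with $\beta=1-a/2$.

### C. Achievability Proof: Every Law Occurs

Put $a=2-2\beta$. If $\kappa\ge1$, choose integers $i,j,k$ with $k>0$, $i/k=a/\kappa$ and $j/k=1-1/\kappa$. If $\kappa=0$, choose $i/k=a$ and $j=0$. In both cases $i\ge1$ and $i+j\le k$.

*1) The channel.* Let $\mathcal G\subset[-1,1]^2$ be a $(2k+1)\times(2k+1)$ grid. For a function $f$ on $\mathcal G$, write

$$
|f\rangle=|\mathcal G|^{-1/2}\sum_{(u,v)\in\mathcal G}f(u,v)\,|u,v\rangle_B|u,v\rangle_W .
$$

Bob also has a tag in $\{0,1,2,3\}$, and Willie has a tag in $\{0,1\}$. Listing Bob's tag first, define

$$
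|\psi\rangle=\sqrt{\tfrac23}|0,0\rangle+\sqrt{\tfrac13}|1,1\rangle,\qquad|\psi'\rangle=\sqrt{\tfrac23}|b_0,0\rangle+\sqrt{\tfrac13}|b_1,1\rangle .
$$

Here $(b_0,b_1)=(1,0)$ if $\kappa=0$, and $(b_0,b_1)=(2,3)$ otherwise. Let $V$ be the inclusion of the subspace spanned by:

- the vectors $|f\rangle|\psi\rangle$, for all polynomials $f$ of degree at most $k$, with $f=1$ innocent;
- the *signal* $|u^iv^j\rangle|\psi'\rangle$;
- only if $j>0$, the *cover* vectors $|\sqrt{1-v^{2k}}\rangle|0,0\rangle$ and $|\sqrt{1-v^{2k}}\rangle|0,1\rangle$.

Then $\omega_0$ is uniform on $\mathcal G$, with an independent tag distributed as $(2/3,1/3)$.

When Willie's tag is $1$, the three kinds of vectors have different tags at Bob. So for any input $\rho$, the probability of Willie's outcome $(u,v,1)$, divided by its innocent value, is

$$
p(u,v)+x\,u^{2i}v^{2j}+y\,(1-v^{2k}). \tag{13}
$$

Here $x,y\ge0$ are bounded, and $y=0$ if $j=0$. The polynomial $p$ is an average of terms $|f|^2$. It has degree at most $2k$ and is nonnegative on all of $\mathbb R^2$.

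The operator $\hat K$ is diagonal. It is $0$ on the tags $(0,0)$ and $(1,1)$, it is $\log2$ on $(1,0)$, and it is $-\log2$ on $(0,1)$. Consequently, with positive constants $c_r$,

$$
\operatorname{Tr}K\rho+Lq(\rho)=\begin{cases}c_0x,&\kappa=0,\\ (c_1L-c_2)x-c_3y,&\kappa\ge1.\end{cases} \tag{14}
$$

*2) Upper bound.* Suppose $\|\omega_\rho-\omega_0\|_2\le t$. Polynomials of degree at most $2k$ are determined by their values on $\mathcal G$. Hence (13) differs from $1$ by a polynomial with coefficients $O(t)$. As $p\ge0$,

$$
x\,u^{2i}v^{2j}\le1+yv^{2k}+O(t)(1+u^{2k}+v^{2k})\qquad\text{on }\mathbb R^2 .
$$

Substituting $u^{2k}=1/t$ and $v^{2k}=1/(y+t)$ gives

$$
x=O\big(t^{i/k}(y+t)^{j/k}\big). \tag{15}
$$

In particular $q=O(t^{i/k})$, so (11) applies.

For $\kappa\in\{0,1\}$, (14) and (15) give $h=O(t^aL^\kappa)$ on $\mathcal R$. For $\kappa>1$, the same bound follows from Young's inequality:

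$$
CL\,t^{a/\kappa}(y+t)^{1-1/\kappa}\le c_3(y+t)+O(t^aL^\kappa).
$$

*3) Lower bound.* Let $(t,L)\in\mathcal R$. If $j>0$, take $y=\eta t^aL^\kappa$ and $x=\frac12t^{i/k}y^{j/k}$, with a small constant $\eta>0$. If $j=0$, take $y=0$ and $x=\frac12t^a$. For small $t$, we have $y\le1/2$.

Apply Hurwitz's theorem to $(t^{1/2k}u,\ y^{1/2k}v,\ 2^{-1/2k})$ with exponents $(2i,\,2j,\,2k-2i-2j)$, and add squares of monomials. This shows that

$$
p=1-y+tu^{2k}+yv^{2k}-xu^{2i}v^{2j}
$$

is a sum of squares $\sum_rf_r^2$ with $\deg f_r\le k$.

Mix the unnormalized vectors $|f_r\rangle|\psi\rangle$ with weight $1$, the signal with weight $x$, and the two cover vectors with weights $2y/3$ and $y/3$. Willie's marginal is $\omega_0$ multiplied by the diagonal function $1+tu^{2k}$. After normalization,

$$
\|\omega_\rho-\omega_0\|_2=O(t),\qquad\|\sigma_\rho-\sigma_0\|_2=O(t+x+y)=O(t^aL^\kappa).
$$

The quantity (14) is $\Omega(t^aL^\kappa)$. For $j>0$, this is because $Lx=\frac12\eta^{1-1/\kappa}t^aL^\kappa$ exceeds any fixed multiple of $y$ once $\eta$ is small. The squared norm in $J_L$ is negligible.

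By concavity in $t$, we conclude that $h\asymp t^aL^\kappa$. Equations (10) and (11) give the required law.

*4) Arbitrary encoders.* If $\kappa=1$, measuring Bob's system in the standard basis leaves Willie in a pure state determined by the outcome. If $\kappa=0$, the same is true when Bob's tag is measured in the basis $|0\rangle\pm|1\rangle$, because $\psi\pm\psi'$ are product vectors. In both cases $\mathcal N^c$ has rank-one Kraus operators. It is entanglement breaking, so $Q(\mathcal N^c)=0$. ∎

*Remark 3.* For $(i,j,k)=(1,1,2)$, the signal yields about $x\log n$, the cover costs about $y$, and positivity requires $x\lesssim\sqrt{ty}$. The best choice is $y\asymp t\log^2n$. This gives $\Theta(\sqrt n\log^2n)$ ebits.

## VI. Proof of Theorem 3 (Qubit Inputs)

### A. Analytic Tools

Let $N=\sum_{r=1}^n|1\rangle\langle1|_r$. The next proof adapts Bonami's fourth-moment inequality and Gross's differentiation argument [21].

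**Lemma 7.** There is a constant $c$, independent of $n$, such that every state $\tau_{EA^n}$ gives $I(E\rangle W^n)\le c\operatorname{Tr}\tau_{A^n}N$.

*Proof.* For $x\in\{0,1\}^4$, let

$$
M(x)=\operatorname{Tr}\big[\omega_0^{-1/2}\omega_{x_1x_2}\omega_0^{-1/2}\omega_{x_3x_4}\big].
$$

Then $M(0000)=1$, and $M(x)=0$ when $x$ has weight $|x|=1$. Choose $\theta\in(0,1)$ with $\theta^2\sum_x|M(x)|\le1/2$. For nonnegative unit vectors $a^1,\dots,a^4\in\mathbb R^2$, with $b=\max_ra^r_1$,

$$
\sum_x\theta^{|x|}|M(x)|\prod_{r=1}^4a^r_{x_r}\le\sqrt{1-b^2}+b^2/2\le1 .
$$

The $n$-fold tensor power of this four-linear form also has norm at most one. Indeed, split each argument according to its first coordinate, apply induction to the slices, and apply the displayed bound to their norms.

Let $\Omega=\omega_0^{\otimes n}$. For a unit vector $\phi$, reshape $V^{\otimes n}\phi$ into a matrix $\Lambda(\phi)$ with rows indexed by $W^n$. Willie's state is $\omega_\phi=\Lambda(\phi)\Lambda(\phi)^\dagger$. Consider the analytic family

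$$
Y_\zeta=\Omega^{-\zeta/4}\Lambda(\theta^{\zeta N}\phi).
$$

On $\operatorname{Re}\zeta=0$, we have $\|Y_\zeta\|_2=1$. On $\operatorname{Re}\zeta=1$, expanding $\|Y_\zeta\|_4^4$ and using the bound above gives $\|Y_\zeta\|_4\le1$. The three-lines theorem for Schatten norms [22] yields $\|Y_s\|_p\le1$ for $1/p=1/2-s/4$ and $0\le s\le1$. Equality holds at $s=0$, and differentiation there gives

$$
\tfrac14D(\omega_\phi\|\Omega)+\langle\phi|N|\phi\rangle\log\theta\le0 .
$$

By convexity of coherent information, we may assume that $\tau_{EA^n}$ is pure. Then $I(E\rangle W^n)=H(W^n)-H(B^n)$. Decompose $\tau_{A^n}=\sum_rp_r|\phi_r\rangle\langle\phi_r|$. The two outputs of each $\phi_r$ have equal entropy, so

$$
H(W^n)-H(B^n)\le H(W^n)-\sum_rp_rH(\omega_{\phi_r})\le\sum_rp_rD(\omega_{\phi_r}\|\Omega).
$$

The lemma follows with $c=4\log(1/\theta)$. ∎

### B. Achievability Proof

Every qubit state has the form

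$$
\rho=(1-\alpha)|0\rangle\langle0|+\alpha\big(|1\rangle\langle1|+z|0\rangle\langle1|+\bar z|1\rangle\langle0|\big),\qquad 0\le\alpha\le\frac1{1+|z|^2}.
$$

We have $q(\rho)=\alpha q_1$ and $\operatorname{Tr}K\rho=\alpha\langle1|K|1\rangle$, neither of which depends on $z$. If $q_1=0$, then $\langle1|K|1\rangle=\Delta$, because $H(\sigma_1)=H(\omega_1)$.

Fix a $z$ attaining $\chi_*$, so that $\chi^2(\omega_\rho\|\omega_0)=\alpha^2\chi_*^2$, and let $\alpha\to0$. If $q_1=0$, (4) gives $J(\rho)=\alpha\Delta-O(\alpha^2)$.

If $q_1>0$, the nonzero eigenvalues of $\sigma_0$ move by $O(\alpha)$. By first-order perturbation theory, the remaining eigenvalues of $\sigma_\rho$ sum to $\alpha q_1+O(\alpha^2)$. Hence $J(\rho)=\alpha q_1\log(1/\alpha)+O(\alpha)$.

If $\chi_*=0$, then $\omega_\rho=\omega_0$, and a small fixed $\alpha$ proves (c). Otherwise, (3) permits $\alpha=(1-o(1))\alpha_n$, where $\alpha_n=\sqrt{2\delta/(n\chi_*^2)}$. Theorem 1(a) gives the lower bounds in (a) and (b).

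### C. Converse Proof

Let $\chi_*>0$. By (3), every state feasible in (2) has $\alpha\le(1+o(1))\alpha_n$.

If $q_1=0$, then (4) gives $G_n\le(1+o(1))n\alpha_n[\Delta]_+$. If $q_1>0$, Lemma 6(i) with $L=\frac12\log n$ gives

$$
G_n\le\big(\tfrac12+o(1)\big)n\alpha_nq_1\log n .
$$

The average input of any covert code is feasible in (2). Lemma 7 therefore gives $I(E\rangle W^n)\le(1+o(1))\,c\,n\alpha_n$. Substituting in (5), and using Remark 1, proves the remaining claims. ∎

## VII. Proof of Proposition 4 (Discarding Helps)

The outputs are

$$
\sigma_0=\omega_0=\tfrac1{21}\operatorname{diag}(1,4,16),\qquad\sigma_1=\tfrac13\operatorname{diag}(1,0,2),\qquad\omega_1=\tfrac13\operatorname{diag}(0,2,1).
$$

Thus the hypotheses of (1) hold and $\Delta=0$. It follows that $K=0$, and $G_n=0$ by (4).

For $\rho=\operatorname{diag}(1-a,a)$, we have $I_c(\rho)=D(\omega_\rho\|\omega_0)-D(\sigma_\rho\|\sigma_0)$. Expanding at the endpoints,

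$$
I_c=\tfrac{a^2}2\big(\tfrac{71}{48}-\tfrac{92}{48}\big)+O(a^3)\quad(a\to0),\qquad I_c=\tfrac{1-a}7\log\tfrac1{1-a}+O(1-a)\quad(a\to1).
$$

So there are full-rank diagonal states $\rho_+,\rho_-$ with $I_c(\rho_+)>0>I_c(\rho_-)$. Choose $\eta\in(0,1)$ with $\eta I_c(\rho_+)+(1-\eta)I_c(\rho_-)<0$. Equivalently, $D_B>D_W$, where

$$
D_B=\eta D(\sigma_{\rho_+}\|\sigma_0)+(1-\eta)D(\sigma_{\rho_-}\|\sigma_0)
$$

and $D_W$ is defined likewise for Willie.

*Code construction.* Let $\alpha=\gamma\sqrt{\delta/n}$, with a small constant $\gamma$. Draw $\mathsf M=\lceil e^{n\alpha(D_B+D_W)/2}\rceil$ patterns in $\{0,+,-\}^n$, with i.i.d. letters of probabilities $(1-\alpha,\ \alpha\eta,\ \alpha(1-\eta))$.

For each pattern, independently draw a code from Lemma 5 for $\rho_+$, with length $m=\lfloor n\alpha\eta/2\rfloor$ and dimension $T=\lfloor e^{mI_c(\rho_+)/2}\rfloor$. By (7), a small fixed $s$ gives $\xi=e^{-\Omega(\sqrt n)}$.

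Alice privately picks one pattern uniformly. She uses its code on the first $m$ positions marked $+$. Elsewhere she sends $|0\rangle$, $\rho_+$ or $\rho_-$ as the pattern indicates. A pattern has fewer than $m$ plus signs with probability $e^{-\Omega(\sqrt n)}$. In that case she sends the indicated product state, and we count an error.

*Error and covertness analysis.* First suppose that every position carries its indicated state. Both parties' outputs are then diagonal, so classical bounds apply. Let $\imath_B,\imath_W$ be the information densities between the pattern and the two outputs, and let $\bar\omega$ be Willie's average single-letter state.

For any thresholds $r_B,r_W$, Bob's expected error in decoding the pattern index is at most

$$
\Pr[\imath_B\le r_B]+\mathsf Me^{-r_B}.
$$

By the resolvability bound [23], the expected trace-norm distance of Willie's state from $\bar\omega^{\otimes n}$ is at most

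$$
2\Pr[\imath_W>r_W]+\sqrt{e^{r_W}/\mathsf M}.
$$

Each density is a sum of $n$ bounded i.i.d. terms of variance $O(\alpha)$. The means are $n\alpha D_B+O(1)$ and $n\alpha D_W+O(1)$. Place each threshold halfway between $\log\mathsf M$ and the corresponding mean. Bernstein's inequality makes both bounds $e^{-\Omega(\sqrt n)}$.

Now restore the quantum codes. Bob's decoding sets depend only on the patterns. By the bound on $\mathbb E\tau_{A^m}$ in Lemma 5, his expected error changes by $e^{-\Omega(\sqrt n)}$. By the bound on $\tau_{W^m}$, so does Willie's expected distance.

Bob performs the projective measurement onto the decoding sets, and then applies the selected quantum decoder. The gentle measurement lemma bounds the expected infidelity by $e^{-\Omega(\sqrt n)}$.

For small $\gamma$, independent of $\delta$, we have $nD(\bar\omega\|\omega_0)\le\delta/2$. Markov's inequality and continuity give a fixed codebook that forms a $(T,n,\varepsilon,\delta)$ code for large $n$. Therefore $C_{\rm EG}\ge\gamma\eta I_c(\rho_+)/4>0$. ∎

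## VIII. Summary and Discussion

### A. Summary

When Willie holds everything that Alice and Bob do not, covertness determines his entropy from the input marginals, up to $\delta$. This removes the need for regularization and gives (2). For isometric encoders, Theorem 2 lists every resulting order of growth. Formula (1) remains an achievable rate, but coherent masking and entanglement with the warden can each improve it.

### B. Future Directions

Our converse requires $\varepsilon<1/2$, and its constant is tight only as $\varepsilon\to0$. For arbitrary encoders, we have not evaluated the square-root capacity when $Q(\mathcal N^c)>0$, even for the channel of Proposition 4. The laws with $\kappa>1$ are established here for isometric encoders, and we do not know whether they also occur for unrestricted ones.
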